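# A Short Proof of Continuity of the Optimal Value of Singular Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sekiguchi and Waki proved that the optimal value of a semidefinite program with a strictly feasible primal problem is continuous under perturbations that keep the dual problem feasible, move its minimal face continuously and preserve a certain rank. We derive their theorem from a single inequality between the optimal values of two nearby problems. The proof is self-contained and uses only elementary linear algebra. It needs no duality theorem, optimal solutions, generalized inverses or compactness argument, and it also gives a Lipschitz estimate.

## 1 Introduction

In a *semidefinite program* (SDP), a linear function is optimized over an affine section of the cone of positive semidefinite matrices. The problem is *strictly feasible* if this section contains a positive definite matrix. A feasible problem without this property acquires it when the cone is replaced by the smallest face containing the feasible set, called the *minimal face*; see the survey [4].

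Without strict feasibility, a small change of the coefficient matrices can make the optimal value jump. Sekiguchi and Waki [7, Theorem 3.1] gave conditions on the minimal faces of the perturbed dual problems that exclude such a jump. Their proof, the only one we know of, passes to a strictly feasible primal-dual pair and establishes outer semicontinuity of both optimal sets. This takes five lemmas. They rely on strong duality and the existence of optimal solutions [9], Stewart's theorem on continuity of the Moore–Penrose inverse [8], and limits of saddle points.

The first contribution of this paper is a direct proof of that theorem. We make the objective matrix positive definite, and then turn any feasible point of one perturbed problem into a feasible point of another by an explicit formula. This bounds one optimal value by the other. Since the two problems play the same role, the opposite bound needs no further argument. The proof is thus also shorter than the standard route in parametric optimization (see, e.g., [2, Section 4.1]), where upper and lower semicontinuity are proved separately, the latter by compactness.

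The individual devices are not new. The use of constant rank for perturbed linear equations goes back at least to Dantzig, Folkman and Shapiro [3]. Our projection onto the perturbed equations is the one that [7] writes with a generalized inverse, and [7] also bounds dual points by means of a strictly feasible primal point. Restoring feasibility by a convex combination with a strictly feasible point is Robinson's device [6]. Bellon et al. [1, Theorem 2.12] combine it with a linear correction to study feasible sets of strictly feasible SDPs with independent constraints. What we add is the observation that these devices, used symmetrically, prove the whole theorem.

The second contribution is a by-product: the change of the optimal value is at most proportional to the change of the data restricted to the minimal faces. Such an estimate is not stated in [7]. For conic programs whose primal and dual problems stay feasible under all small perturbations, estimates of this type are due to Renegar [5]. None of the results cited here is used in our proof.

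Section 2 fixes the notation and proves the one fact about minimal faces that we need. Section 3 contains the theorem, an example and the proof, and Section 4 concludes.

## 2 Preliminaries on Semidefinite Programs and Minimal Faces

### 2.1 Semidefinite Programs

We write $\mathbb S^n$ for the real symmetric matrices of order $n$ and $\mathbb S^n_+$ for the positive semidefinite ones. The relations $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semidefinite and positive definite, respectively. We put $A\bullet B=\operatorname{tr}(AB)$, $\|A\|=(A\bullet A)^{1/2}$ and $[m]=\{1,\dots,m\}$. For $A_0,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$, the primal and dual problems are

$$
\sup_y\Big\{b^Ty:\ A_0-\sum_{k\in[m]}y_kA_k\succeq O\Big\},\tag{$P$}
$$

$$
\inf_X\big\{A_0\bullet X:\ A_k\bullet X=b_k\ (k\in[m]),\ X\in\mathbb S^n_+\big\}.\tag{$D$}
$$

Strict feasibility of $(P)$ means that $A_0-\sum_k y_kA_k\succ O$ for some $y$.

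The norm of a symmetric matrix is the Euclidean norm of its vector of eigenvalues. Hence $E\succeq-\|E\|I$ for every symmetric $E$, and

$$
C\bullet W\ \ge\ \mu\operatorname{tr}W\ \ge\ \mu\|W\|\qquad\text{if } \mu>0,\ C\succeq\mu I,\ W\succeq O.\tag{1}
$$

### 2.2 Minimal Faces

The *minimal face* of $(D)$ is the smallest face of $\mathbb S^n_+$ containing all its feasible points. Let $Q$ be a nonsingular matrix of order $n$, and let $V$ consist of its last $r$ columns. The associated face is

$$
F(V)=\left\{Q\begin{pmatrix}O&O\\O&W\end{pmatrix}Q^T:\ W\in\mathbb S^r_+\right\}=\{VWV^T:\ W\in\mathbb S^r_+\}.
$$

We have $A\bullet VWV^T=(V^TAV)\bullet W$. The matrix $V^TAV$ is the lower right $r\times r$ block of $Q^TAQ$, which is denoted by $(Q^TAQ)_3$ in [7]. The next lemma is standard.

**Lemma 2.1.** *If $(D)$ is feasible and has minimal face $F(V)$, then $VHV^T$ is feasible for some $H\succ O$.*

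*Proof.* Among the matrices $W\succeq O$ for which $VWV^T$ is feasible, let $H$ have the largest rank. For any such $W$, the midpoint $(H+W)/2$ is another such matrix, and its kernel is $\ker H\cap\ker W$. Therefore $\ker H\subset\ker W$.

Suppose that $Hu=0$ with $u\neq0$, and write $u=V^Tq$. Then every feasible point lies in the face $\{X\succeq O: q^TXq=0\}$. This face does not contain $VV^T\in F(V)$, which contradicts minimality. ∎

## 3 Main Result

### 3.1 Stability of the Optimal Value

For $t\ge0$, let $v(t)$ be the optimal value of

$$
\inf_X\big\{A_0(t)\bullet X:\ A_k(t)\bullet X=b_k(t)\ (k\in[m]),\ X\in\mathbb S^n_+\big\}.\tag{$D_t$}
$$

The data $A_k(t)\in\mathbb S^n$ and $b(t)\in\mathbb R^m$ are assumed to be continuous at $t=0$, where they equal $A_k$ and $b$.

**Theorem 3.1.** *Let $(P)$ be strictly feasible. Suppose that there are $\delta>0$, an integer $r$ and nonsingular matrices $Q(t)$, with $Q(t)\to Q(0)$ as $t\to0$, such that the following hold for every $t\in[0,\delta]$:*

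1. *$(D_t)$ has a feasible point;*
2. *the minimal face of $(D_t)$ is $F(V(t))$, where $V(t)$ consists of the last $r$ columns of $Q(t)$;*
3. *with $B_k(t)=V(t)^TA_k(t)V(t)$ for $0\le k\le m$, the span of $B_1(t),\dots,B_m(t)$ has the same dimension as at $t=0$.*

*Then $v$ is continuous at $t=0$. More precisely, there is a constant $K$ such that, for all sufficiently small $s,t\ge0$, the values $v(s)$ and $v(t)$ are finite and*

$$
|v(t)-v(s)|\le K\,d(s,t),\qquad d(s,t):=\|b(t)-b(s)\|+\sum_{k=0}^m\|B_k(t)-B_k(s)\|.\tag{2}
$$

Assumptions 1–3 are those of [7, Theorem 3.1], whose matrix $Q$ is our $Q(0)$. That theorem also assumes that $A_1,\dots,A_m$ are linearly independent, which we do not need. Since products of bounded Lipschitz functions are Lipschitz, (2) has the following consequence.

**Corollary 3.2.** *In Theorem 3.1, if $A_0(t),\dots,A_m(t)$, $b(t)$ and $V(t)$ are Lipschitz on $[0,\delta]$, then $v$ is Lipschitz on $[0,\delta']$ for some $\delta'>0$.*

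Examples in [7, Section 3.1] show that continuity can fail without assumption 2 or without assumption 3. The next example shows that the motion of the face must also enter the estimate.

**Example 3.3.** Consider

$$
\inf\big\{X_{23}:\ X_{11}=0,\ X_{22}=t^2,\ X_{33}=1,\ X_{12}+t^2X_{23}=t^3,\ X\in\mathbb S^3_+\big\}.
$$

Here $A_1+A_2+A_3=I$, so $(P)$ is strictly feasible. For each $t\ge0$, the only feasible point is $V(t)V(t)^T$ with $V(t)=(0,t,1)^T$. The assumptions hold with $r=1$ and $Q(t)=(e_1,e_2,V(t))$, because $B_3(t)=1$.

We have $v(t)=t$ and $d(0,t)=t+O(t^2)$, whereas $A_k(t)$ and $b(t)$ change only by $O(t^2)$. Thus the order of (2) is sharp, and $B_k$ cannot be replaced by $A_k$ in it.

### 3.2 Proof of Theorem 3.1

If $r=0$, then $v$ vanishes on $[0,\delta]$, so let $r\ge1$. Put

$$
L_t=\{W\in\mathbb S^r:\ B_k(t)\bullet W=b_k(t)\ (k\in[m])\}.
$$

By assumption 2, the feasible points of $(D_t)$ are the matrices $V(t)WV(t)^T$ with $W\in L_t\cap\mathbb S^r_+$. Fix $y$ with $Z=A_0-\sum_ky_kA_k\succ O$, and put $C(t)=B_0(t)-\sum_ky_kB_k(t)$. Then $C(0)=V(0)^TZV(0)\succ O$, and

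$$
v(t)=b(t)^Ty+w(t),\qquad w(t):=\inf\{C(t)\bullet W:\ W\in L_t\cap\mathbb S^r_+\}.
$$

It therefore suffices to prove (2) for $w$. Below, $s,t\ge0$ are sufficiently small, $d=d(s,t)$, and the constants $K_1,K_2,K_3$ do not depend on $s$, $t$ or $W$.

*Step 1: restoring the equations.* We claim that for every $W\in L_s$ there is $E\in\mathbb S^r$ with

$$
W+E\in L_t,\qquad \|E\|\le K_1d\,(1+\|W\|).\tag{3}
$$

Choose $J\subset[m]$ such that $\{B_k(0)\}_{k\in J}$ is a basis of the span of $B_1(0),\dots,B_m(0)$. The Gram matrix $G(t)=(B_k(t)\bullet B_l(t))_{k,l\in J}$ is invertible at $t=0$, so it has a uniformly bounded inverse for small $t$. Hence $\{B_k(t)\}_{k\in J}$ is linearly independent, and by assumption 3 its span contains $B_1(t),\dots,B_m(t)$. Since $L_t\neq\emptyset$ by assumption 1, the equations of $L_t$ indexed by $J$ imply all the others.

Thus $W+E\in L_t$ for $E=\sum_{k\in J}(G(t)^{-1}\rho)_k\,B_k(t)$, where

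$$
\rho_k=b_k(t)-B_k(t)\bullet W=\big(b_k(t)-b_k(s)\big)-\big(B_k(t)-B_k(s)\big)\bullet W\qquad(k\in J).
$$

(If $J$ is empty, then $E=O$.) As $\|\rho\|\le d\,(1+\|W\|)$, the claim follows.

*Step 2: restoring semidefiniteness.* Applying (3) with $s=0$ to the matrix $H$ of Lemma 2.1, we obtain $H(t)\in L_t$ with $H(t)\to H\succ O$. So there is $\mu>0$ such that $H(t)\succeq\mu I$ and $C(t)\succeq\mu I$ for all small $t$. In particular,

$$
0\le w(t)\le C(t)\bullet H(t)\le K_2.\tag{4}
$$

Now let $W\in L_s\cap\mathbb S^r_+$, take $E$ from (3), and put

$$
\theta=\|E\|/\mu,\qquad R=E+\theta H(t)\succeq O.
$$

The matrix $(W+R)/(1+\theta)$ is positive semidefinite. It lies in $L_t$, being a convex combination of $W+E$ and $H(t)$.

*Step 3: comparing the values.* Since $C(t)\bullet(W+R)\ge0$, we may drop the denominator $1+\theta$ and get

$$
\begin{aligned}
w(t)\le C(t)\bullet(W+R)&=C(s)\bullet W+\big(C(t)-C(s)\big)\bullet W+C(t)\bullet R\\
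&\le C(s)\bullet W+K_3d\,(1+\|W\|).
\end{aligned}
$$

The last line uses $\|C(t)-C(s)\|\le(1+\|y\|)d$, the bound $\|R\|\le(1+\|H(t)\|/\mu)\|E\|$, and (3). By (1), we have $\|W\|\le (C(s)\bullet W)/\mu$. Substituting this, taking the infimum over $W\in L_s\cap\mathbb S^r_+$ and using (4), we obtain

$$
w(t)\ \le\ w(s)+K_3d\,\big(1+w(s)/\mu\big)\ \le\ w(s)+K_3(1+K_2/\mu)\,d.
$$

The same inequality holds with $s$ and $t$ interchanged, which proves (2). Finally, $d(0,t)\to0$ as $t\to0$, and so $v(t)\to v(0)$. ∎

**Remark 3.4.** Minimality of the face was used only at $t=0$, through Lemma 2.1. For $t>0$, it is enough to check that the feasible set of $(D_t)$ is contained in $F(V(t))$. For a constant face, this also follows from [7, Lemma 4.1].

## 4 Conclusions

We have proved the continuity theorem of Sekiguchi and Waki, together with a Lipschitz estimate, by carrying feasible points from one perturbed problem to another. Feasibility and the rank condition restore the equations, the minimal face supplies the positive definite point that restores semidefiniteness, and strict feasibility of the primal problem bounds the cost of both corrections.
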